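\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ALG}{\mathit{ALG}}
\newcommand{\OPT}{\mathit{OPT}}

\begin{document}

\title{Linear versus Optimal Contracts for Algebraic and Tame Technologies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the hidden-action model with risk neutrality and limited liability, the best linear contract can lose a factor equal to the number of actions. This guarantee says nothing about the usual economic models, in which effort is continuous. We bound the loss in terms of the equations that define the model instead.

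Suppose the agent's pairs of expected reward and cost form a compact set that includes a zero-cost action. If they lie on an algebraic curve of degree $d$, then a linear contract earns at least a $1/(6d(d+3))$ fraction of the first-best welfare, whatever the coefficients, the number of actions and the reward distributions. The order $d^2$ is tight. It improves to $\Theta(\log d)$ when cost is a convex polynomial in the expected reward, starting from zero. For polynomial models with private types drawn from a log-concave density, we prove guarantees that are independent of the dimension of the type and logarithmic in the dispersion of welfare across types. Finally, we prove a dichotomy for o-minimal structures: the loss is bounded on every definable family of models if and only if the logarithm is not definable.
\end{abstract}

\section{Introduction}

\paragraph{Linear contracts and approximation.}
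A firm that cannot observe how hard its agent works will often pay him a fixed share of what he brings in. Optimal contracts seldom take this form, and contract theory has long sought to explain the discrepancy \cite{HM87,Carroll15}. D\"utting, Roughgarden and Talgam-Cohen \cite{DRT19} proposed to measure it by an approximation ratio, and asked which features of a setting determine that ratio. They showed that in the worst case it is $n$ when there are $n$ actions, $\Theta(\log H)$ when expected rewards span a factor of $H$, and $\Theta(\log C)$ when costs span a factor of $C$. They concluded that linear contracts fail only in pathological settings, unlike those commonly studied.

\paragraph{The model.}
The agent privately chooses an action with cost $c$. It yields a random nonnegative reward with mean $R$, and hence welfare $w=R-c$. The principal commits to a nonnegative payment for each realized reward. Under a linear contract, payoffs depend only on the set of available pairs $(R,c)$, which we call the \emph{technology}. Throughout, both parties are risk-neutral, and the technology is compact and contains a zero-cost action. We write $\rho$ for the ratio between the first-best welfare and the principal's payoff from the best linear contract. For a given technology, this is also the worst ratio between the optimal and the best linear contract over all reward distributions (Observation~\ref{obs:opt}).

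\paragraph{Continuous effort and the limits of the known bounds.}
In a typical economic model, effort varies continuously from zero. Then $n$, $H$ and $C$ are all infinite, and the three bounds are vacuous.

\begin{example}
Let $c=R^2$ for $R\in[0,1]$. The first-best welfare is $1/4$ and the best linear contract earns $1/8$. So $\rho=2$, although $n=H=C=\infty$.
\end{example}

Smoothness and convexity do not explain this good behavior, as the continuous form of the ``equal-revenue'' construction of \cite{DRT19} shows.

\begin{example}\label{ex:log}
Let $c=R-1-\ln R$ for $R\in[1,H]$. If the principal keeps a share $s$ of the reward, the agent chooses $R=\min\{H,1/s\}$. Every $s\in[1/H,1]$ earns her exactly $1$, and $\rho=1+\ln H$.
\end{example}

An economist specifies a model by choosing functional forms and leaving their coefficients free. To justify the conclusion of \cite{DRT19} for such a model, one must show that \emph{no choice of coefficients} makes it pathological. Which functional forms have this property, and with what guarantee?

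\subsection{Our Contributions}

\paragraph{Coefficients in place of actions.}
Our main result is that the number of actions can be replaced by the number of coefficients in any polynomial equation that the actions satisfy.

\begin{theorem*}[See Section~\ref{sec:algebraic}]
Suppose every action satisfies $\sum_i R^{\gamma_i}p_i(w)=0$, where the $\gamma_i$ are distinct nonnegative integers and the $p_i$ are nonzero polynomials. Let $N=\sum_i(1+\deg p_i)$. Then $\rho\le 12(N-1)$.

Among technologies that lie on an algebraic curve of degree at most $d$, the worst-case ratio is between $d^2-1$ and $6d(d+3)$. The lower bound holds even for smooth, strictly convex costs.
\end{theorem*}

The upper bound needs no convexity, monotonicity or connectedness, and does not depend on the values of the coefficients. Any $n$ actions satisfy an equation with $N=n+1$. So the theorem contains the bound $\rho\le n$ of \cite{DRT19} up to the constant $12$, and gives the same guarantee for a continuum of actions described by equally many coefficients.

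\paragraph{Private types.}
When the agent has a private multi-dimensional type, linear contracts can lose a factor linear in the number of types \cite{CMG21}. Algebraic structure and a log-concave prior remove this dependence. Let $W_\theta$ be the first-best welfare of type $\theta$, and let $\kappa=\E[W_\theta^2]/\E[W_\theta]^2$.

\begin{theorem*}[See Section~\ref{sec:types}]
Let the type have a log-concave density, in any dimension, and let $\kappa<\infty$. A single linear contract approximates the expected first-best welfare within a factor of
\begin{itemize}
\item[(a)] $O(nd\log(2n\kappa))$, if there are $n$ actions whose expected rewards and costs are polynomials of degree at most $d$ in the type;
\item[(b)] $(md)^{O(k)}\log(2\kappa)$, if the agent chooses $k$ effort levels, and the feasible efforts, expected rewards and costs form a compact set given by $m$ polynomial inequalities of degree at most $d$ in these variables and the type.
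\end{itemize}
\end{theorem*}

The factor $nd$ in (a) and the exponential dependence on $k$ in (b) are necessary, and log-concavity cannot be dropped.

\paragraph{Convex costs.}
Under convexity the dependence on the degree can improve exponentially.

\begin{theorem*}[See Section~\ref{sec:convex}]
Let $\Gamma\subset[1,\infty)$ be finite and contain $1$, and let $\sigma=\sum_{\gamma\in\Gamma}1/\gamma$. Among nonnegative convex costs $c(R)=\sum_{\gamma\in\Gamma}a_\gamma R^\gamma$ on an interval $[0,\bar R]$, the worst-case ratio is between $\sigma$ and $2\sigma$.
\end{theorem*}

For polynomials this is $\Theta(\log d)$. The same order holds for any number of tasks if the effort set and cost are convex, the reward is concave, and cost and marginal cost vanish at zero effort.

\paragraph{A dichotomy.}
We model a general vocabulary of functional forms as an \emph{o-minimal} (or ``tame'') structure. Such structures can include real powers, exponentials, logarithms and the normal distribution function.

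\begin{theorem*}[See Section~\ref{sec:tame}]
Fix an o-minimal structure on the real field. The ratio $\rho$ is bounded on every definable family of technologies if and only if $\ln:(0,\infty)\to\RR$ is not definable. In either case, for each fixed definable technology, $\rho$ stays bounded as the rewards are scaled by an arbitrary factor.
\end{theorem*}

The reason is that a tame family with unbounded ratio must reproduce the constant payoff of Example~\ref{ex:log}, to any precision and over arbitrarily many scales.

\paragraph{Discussion.}
These results make the informal conclusion of \cite{DRT19} a theorem for a broad class of parametric models. For instance, take a family built from polynomials and from Cobb--Douglas or CES functions with fixed exponents. It has one approximation guarantee that is valid for all values of its coefficients. The bounds of Section~\ref{sec:tame} depend on the family and are not explicit. For a particular model of low degree, a direct calculation will usually beat our general constants.

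\paragraph{Organization.}
Sections~\ref{sec:model} and~\ref{sec:geometry} give the model and the properties of best responses that we use. Sections~\ref{sec:algebraic}--\ref{sec:tame} prove the four results in the order above, and Section~\ref{sec:conclusion} concludes.

\subsection{Further Related Work}

\paragraph{Approximation by linear contracts.}
See \cite{DFT24} for a survey. Besides \cite{DRT19}, bounds in the number of effort levels appear in the work of Balmaceda et al.\ \cite{BBCS16} on welfare loss. Constant factors are possible when incentive compatibility is relaxed \cite{DRT21}; we keep it exact. For continuous effort, the closest result is due to Zuo \cite{Zuo26}, who computes the ratio to the first best for a homogeneous concave reward and a homogeneous convex cost. Klimm, Lippke and Warode \cite{KLW26} study the computation of optimal linear contracts with continuous effort.

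\paragraph{Private types.}
For $T$ types, Castiglioni, Marchesi and Gatti \cite{CMG21} prove a lower bound of $\Omega(T)$. Guruganesh, Schneider and Wang \cite{GSW21} prove a tight bound of $\Theta(n\log T)$ when all types have the same costs. Alon, D\"utting, Li and Talgam-Cohen \cite{ADLT23} obtain constant factors under a small-tail condition when the type is a single cost multiplier. Their result is incomparable to ours. It needs no algebraic structure, while ours allows types of any dimension that affect both rewards and costs.

\paragraph{Mathematical tools.}
We borrow several classical tools: inequalities for logarithmic derivatives and the theory of M\"untz polynomials \cite{Loomis46,BE95}, the location of roots by Newton polygons (see \cite{AKNR18}), polynomial anti-concentration \cite{CW01}, and elimination by deformation \cite{BPR06}. Semialgebraic and o-minimal methods have been applied to other questions in game theory, for example in \cite{BZ94,BGV15}.

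\section{The Hidden Action Model with General Action Sets}\label{sec:model}

\paragraph{Technologies.}
Each action $a$ has a cost $c_a\ge0$ and a reward distribution on $[0,\infty)$ with finite mean $R_a$. Its welfare is $w_a=R_a-c_a$. The technology is $\T=\{(R_a,c_a)\}$. We assume:
\begin{itemize}
\item[\bf A1] $\T$ is compact and contains an action of cost zero.
\item[\bf A2] The first-best welfare $W=\max_a w_a$ is positive.
\end{itemize}

\paragraph{Contracts.}
A contract is a measurable function $t\ge0$ of the realized reward. The agent maximizes expected payment minus cost, and breaks ties in the principal's favor. By A1 his utility is nonnegative. The principal receives the expected reward minus the expected payment. Let $\OPT$ be the supremum of her payoff over contracts to which a best response exists.

\paragraph{Linear contracts.}
We index a linear contract by the share $s\in[0,1]$ that the principal \emph{keeps}, so that $t(x)=(1-s)x$. The agent's utility is
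\[
V(s)=\max_a\,(w_a-sR_a).
\]
From now on a \emph{best response} is an action that attains this maximum for some $s$. Let $R(s)$ be the largest expected reward of a best response to $s$. The principal's payoff is $g(s)=sR(s)$, which is upper semicontinuous by A1. Define
\[
\ALG=\max_{s\in[0,1]}g(s),\qquad \rho=W/\ALG.
\]

\begin{observation}\label{obs:opt}
We have $\ALG\le\OPT\le W$. If rewards are deterministic, then $\OPT=W$.
\end{observation}
\begin{proof}
The two payoffs sum to the welfare, and the agent's is nonnegative. For the second claim, let $(R^*,c^*)$ maximize welfare. Pay $c^*$ for any reward of at least $R^*$, and zero otherwise. An action with $R\ge R^*$ costs at least $c^*$, so no action has positive utility. Thus the contract implements $(R^*,c^*)$.
\end{proof}

Upper bounds on $\rho$ therefore apply to $\OPT/\ALG$ for all reward distributions, and lower bounds apply for some. We write $|X|$ for the Lebesgue measure of a set $X\subseteq\RR$.

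\section{Properties and Geometry of Best Responses}\label{sec:geometry}

The function $V$ is the upper envelope studied in \cite{DRT19}. It is convex, nonincreasing and Lipschitz, with $V(0)=W$ and $V(1)=0$. If $s'<s$, every best response to $s'$ has at least the expected reward of every best response to $s$. Since $V'(s)=-R(s)$ almost everywhere,
\begin{equation}\label{eq:envelope}
V(s')-V(s)=\int_{s'}^{s}g(\tau)\,\frac{d\tau}{\tau},\qquad\text{and in particular}\qquad W=\int_0^1 g(\tau)\,\frac{d\tau}{\tau}.
\end{equation}
So $\ALG>0$. The next lemma says that, measured in units of $\ALG$, the welfare levels of best responses have no large gaps, and reward grows exponentially in welfare.

\begin{lemma}\label{lem:geometry}
\begin{itemize}
\item[(a)] For every $v\in[0,W]$, some best response has welfare in $[v,v+\ALG]$.
\item[(b)] If two best responses have welfares $0<w<w'$ and expected rewards $R,R'$, then $w'-w\le\ALG\cdot\ln(R'/R)$.
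\end{itemize}
\end{lemma}
\begin{proof}
For (a), choose $s$ with $V(s)=v$. The action implemented by $s$ has welfare $V(s)+g(s)$.

For (b), let the two actions be best responses to $s$ and $s'$. Then $s'(R'-R)\le w'-w\le s(R'-R)$, so $R'>R\ge w>0$ and $s'\le s$. By \eqref{eq:envelope},
\[
w'-w=V(s')-V(s)+s'R'-sR=\int_0^{s'}(R'-R)\,d\tau+\int_{s'}^{s}(R(\tau)-R)\,d\tau.
\]
For $\tau<s'$ we have $R'\le R(\tau)\le\ALG/\tau$. For $\tau>s'$ we have $R(\tau)\le\min\{R',\ALG/\tau\}$. Hence
\[
w'-w\le\int_0^\infty\big(\min\{R',\ALG/\tau\}-R\big)^+d\tau=\int_R^{R'}\frac{\ALG}{r}\,dr.\qedhere
\]
\end{proof}

Several of our lower bounds use the following construction.

\begin{lemma}\label{lem:recipe}
Let $f$ be continuous, concave and nondecreasing on $[0,1]$, with $f(0)=0<f(1)$. Suppose $f$ is differentiable on $(0,1]$ and $Rf'(R)\le B$. For $\beta>0$, let $r_\beta$ be the largest $R\in[0,1]$ with $R\le\beta f(R)$. Suppose $r_\beta<1$ and $f(r_\beta)\le B$, as is the case for all small $\beta$.

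Consider a technology with expected rewards in $[0,1]$ in which, for each $R\in[r_\beta,1]$, the cheapest action with expected reward $R$ costs $R-\beta f(R)$. Then $\rho\ge f(1)/B$.
\end{lemma}
\begin{proof}
The conditions hold for small $\beta$ because $r_\beta\le\beta f(1)$. We have $W\ge\beta f(1)$. Consider a best response to $s$ with expected reward $R$. If $R>r_\beta$, the agent could lower $R$ slightly, so $s\le\beta f'(R)$ and $sR\le\beta B$. Otherwise $sR\le r_\beta=\beta f(r_\beta)\le\beta B$.
\end{proof}

\section{Approximation Guarantees for Algebraic Technologies}\label{sec:algebraic}

We prove the main result in a form that also allows real powers of the reward.

\begin{definition}
An \emph{equation} for a technology is an identity
\[
\sum_{i=0}^{K}R^{\gamma_i}p_i(w)=0
\]
that holds at every best response with $w>0$. Here $\gamma_0<\dots<\gamma_K$ are real and the $p_i$ are nonzero real polynomials. Its \emph{size} is $N=\sum_i(1+\deg p_i)$. Its \emph{gap} is $\delta=\min\{1,\gamma_1-\gamma_0,\dots,\gamma_K-\gamma_{K-1}\}$.
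\end{definition}

\begin{theorem}\label{thm:main}
If a technology has an equation of size $N$ and gap $\delta$, then $\rho\le12(N-1)/\delta$.
\end{theorem}

\begin{corollary}
If a nonzero polynomial of degree at most $d$ in $(R,c)$ vanishes on $\T$, then $\rho\le6d(d+3)$. If cost is a polynomial in $R$ with $j$ terms, of any degrees, then $\rho\le12(j+2)$.
\end{corollary}
\begin{proof}
Substitute $c=R-w$. This gives an equation of gap $1$, whose size is at most $(d+1)(d+2)/2$ in the first case and at most $j+3$ in the second.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\epsilon>0$.
\begin{itemize}
\item[(a)] Fix any exponents $\gamma_i$ and degree bounds $n_i$ with $N=\sum_i(1+n_i)\ge2$. Some technology with $\rho\ge N-1-\epsilon$ satisfies $\sum_iR^{\gamma_i}p_i(w)=0$ for polynomials $p_i$ of degree at most $n_i$, not all zero.
\item[(b)] For every $d\ge2$, there is a smooth, increasing, strictly convex cost function on an interval whose graph lies on a curve of degree at most $d$ and has $\rho\ge d^2-1-\epsilon$.
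\end{itemize}
\end{theorem}

\subsection{Main Lemmas}

For a sum to vanish, two of its terms must be of comparable size. By Lemma~\ref{lem:geometry}(b), the powers $R^{\gamma_i}$ separate exponentially as welfare grows. The polynomials $p_i(w)$ must compensate, and we show that a polynomial can change at an exponential rate only on a small set.

We begin with a known variant of Loomis's inequality (see \cite[Section~5.6]{BE95}), and prove it for completeness.

\begin{lemma}\label{lem:loomis}
If $Q$ is a real polynomial of degree $n\ge1$ with no real zeros and $\mu>0$, then $|\{x:Q'(x)/Q(x)\ge\mu\}|\le2n/\mu$.
\end{lemma}
\begin{proof}
List the roots of $Q$ and conjugate those in the upper half-plane, obtaining $\zeta_1,\dots,\zeta_n$. Let $\Phi(z)=\sum_j1/(z-\zeta_j)$. Then $\operatorname{Re}\Phi=Q'/Q$ on $\RR$, and $\operatorname{Im}\Phi<0$ on the closed upper half-plane. So $F=\log(1-\Phi/\mu)$ is holomorphic there, with $0<\operatorname{Im}F<\pi$. On the set in question, $\operatorname{Im}F\ge\pi/2$. Since $F(z)=-n/(\mu z)+O(|z|^{-2})$, Cauchy's theorem on large half-discs gives $\int_\RR\operatorname{Im}F=\pi n/\mu$. The bound follows.
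\end{proof}

Best responses may be far apart, so a bound on derivatives is not enough. We need to compare the value at one point with the values at all others.

\begin{lemma}\label{lem:maximal}
Let $p$ be a nonzero real polynomial of degree $n$, and let $\lambda>0$. There is a union $E$ of at most $2n$ intervals, of total length at most $4n/\lambda$, such that
\[
|p(y)|\le|p(x)|\,e^{\lambda|x-y|}\qquad\text{for all }x\notin E\text{ and }y\in\RR.
\]
In particular, $p$ has no real zeros outside $E$.
\end{lemma}
\begin{proof}
The case $n=0$ is trivial, so let $n\ge1$. Put $h(x)=|p(x)|e^{-\lambda x}$ and
\[
E_+=\{x:h(y)>h(x)\text{ for some }y>x\}.
\]
By symmetry, it suffices to show that $E_+$ has at most $n$ components and measure at most $2n/\lambda$.

The set $E_+$ is open. It is bounded above, since $h$ eventually decreases to zero. Let $b$ be the right endpoint of a component. As $b\notin E_+$, it maximizes $h$ on $[b,\infty)$, so $h(b)>0$. For $x$ in the component, a maximizer of $h$ on $[x,\infty)$ lies outside $E_+$, and hence in $[b,\infty)$. Thus $h(x)\le h(b)$. So $b$ is a local maximum of $h$, and therefore a root of $p'-\lambda p$. There are at most $n$ such roots.

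To bound the measure, define for each integer $j\ge1$
\[
Q_j(x)=\int_0^\infty p(x+t)^{2j}e^{-2j\lambda t}\,dt.
\]
This is a positive polynomial of degree $2jn$. Integration by parts gives
\[
Q_j'/Q_j=2j\lambda-p^{2j}/Q_j.
\]
If $x\in E_+$, there is a number $\tau>|p(x)|$ such that $|p(x+t)|e^{-\lambda t}\ge\tau$ on an interval of values $t>0$. Hence $p(x)^{2j}/Q_j(x)\to0$, and $Q_j'(x)/Q_j(x)\ge2j\lambda-1$ for all large $j$. By Fatou's lemma and Lemma~\ref{lem:loomis},
\[
|E_+|\le\lim_{j\to\infty}\frac{4jn}{2j\lambda-1}=\frac{2n}{\lambda}.\qedhere
\]
\end{proof}

There are about $K^2$ pairs of terms that could balance each other. The slopes of the Newton polygon reduce these to $K$ cases. For $\ell=(\ell_0,\dots,\ell_K)\in\RR^{K+1}$ and $1\le\nu\le K$, let
\[
\Delta_\nu(\ell)=\max_{j\ge\nu}\ \min_{i<\nu}\ \frac{\ell_j-\ell_i}{j-i}.
\]

\begin{lemma}\label{lem:newton}
\begin{itemize}
\item[(a)] If nonzero reals $t_0,\dots,t_K$ sum to zero and $\ell_i=\ln|t_i|$, then $|\Delta_\nu(\ell)|\le\ln3$ for some $\nu$.
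\item[(b)] If $\ell_j'-\ell_i'\ge\ell_j-\ell_i+(j-i)\tau$ for all $i<j$, then $\Delta_\nu(\ell')\ge\Delta_\nu(\ell)+\tau$ for every $\nu$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (b) is immediate. For (a), let $\ell_a$ be a largest coordinate. Since $\sum_{b\ne a}3^{-|b-a|}<1$ and the sum vanishes, some $b\ne a$ has $\ell_b\ge\ell_a-|b-a|\ln3$.

Suppose $b>a$, and take $\nu=a+1$. Choosing $i=a$ shows that $\Delta_\nu\le0$. For every $i\le a$ we have $\ell_b-\ell_i\ge\ell_b-\ell_a\ge-(b-i)\ln3$. So choosing $j=b$ shows that $\Delta_\nu\ge-\ln3$.

Suppose $b<a$, and take $\nu=a$. Choosing $j=a$ shows that $\Delta_\nu\ge0$. For every $j\ge a$ we have $\ell_j-\ell_b\le\ell_a-\ell_b\le(j-b)\ln3$. So choosing $i=b$ shows that $\Delta_\nu\le\ln3$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:lower}}

\paragraph{Proof of upper bound.}
We cover the welfare levels of the best responses by a few intervals of small total length, and then use the absence of large gaps.

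\begin{proof}[Proof of Theorem~\ref{thm:main}]
Represent each best response of positive welfare by the point
\[
(u,x)=(\delta\ln R,\ \delta w/\ALG),
\]
and let $S$ be the set of these points. Lemma~\ref{lem:geometry} and $\delta\le1$ give two facts.
\begin{itemize}
\item[(i)] For each $x_0\in(0,\delta\rho]$, some $(u,x)\in S$ has $x\in[x_0,x_0+1]$.
\item[(ii)] If $(u,x),(u',x')\in S$ and $x<x'$, then $u'-u\ge x'-x$.
\end{itemize}
On $S$ the equation reads $\sum_ie^{\beta_iu}q_i(x)=0$, where $\beta_i=\gamma_i/\delta$ and $q_i(x)=p_i(x\ALG/\delta)$. Note that $\beta_j-\beta_i\ge j-i$ for $i<j$. Let $D=\sum_i\deg p_i$, so that $N-1=D+K$.

Apply Lemma~\ref{lem:maximal} to each $q_i$ with $\lambda=2/5$. Together the exceptional sets consist of at most $2D$ intervals, of total length at most $10D$. Call $(u,x)\in S$ \emph{regular} if $x$ lies in none of them. At a regular point no term of the equation vanishes, so we may put $\ell_i=\beta_iu+\ln|q_i(x)|$. By Lemma~\ref{lem:newton}(a), we can label the point with some $\nu\in\{1,\dots,K\}$ for which $|\Delta_\nu(\ell)|\le\ln3$. (If $K=0$, there are no regular points.)

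Take two regular points $(u,x),(u',x')$ with the same label and with $x<x'$. Each $\ln|q_i|$ differs by at most $\lambda(x'-x)$ between them. By (ii), for $i<j$,
\[
(\ell_j'-\ell_i')-(\ell_j-\ell_i)\ \ge\ (j-i)(x'-x)-2\lambda(x'-x)\ \ge\ (j-i)\,\frac{x'-x}{5}.
\]
Lemma~\ref{lem:newton}(b) gives $(x'-x)/5\le2\ln3$, so $x'-x\le10\ln3<11$.

The $x$-coordinates of $S$ are therefore covered by at most $2D+K$ intervals of total length at most $10D+11K$. Extend each interval by $1$ to the left. By (i), the extended intervals cover $(0,\delta\rho]$. Hence $\delta\rho\le12D+12K=12(N-1)$.
\end{proof}

\paragraph{Proof of lower bound.}
Part (a) follows by interpolation. For (b), we spread the welfare over many scales of reward and let it grow slowly within each scale.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By \cite[Theorem~3]{DRT19}, for every $n$ there is a technology with $n$ actions, all of positive expected reward, and $\rho\ge n-\epsilon$. Take $n=N-1$. Requiring the identity at each action imposes $N-1$ homogeneous linear conditions on $N$ coefficients, so there is a nonzero solution. This proves (a).

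For (b), let $m=\lfloor d/2\rfloor$ and $q=\lceil d/2\rceil$. For $\eta\in(0,1)$, define the strictly concave function
\[
f(R)=\sum_{j=1}^m\frac{z}{z+\eta^j},\quad\text{where }z=R^{1/q}.\qquad\text{Then}\quad Rf'(R)=\frac1q\sum_{j=1}^m\frac{z\eta^j}{(z+\eta^j)^2}.
\]
Each term of the last sum is at most $\min\{1/4,\ z/\eta^j,\ \eta^j/z\}$, and at most one of them exceeds $\sqrt\eta$. So $Rf'(R)\le(1/4+m\sqrt\eta)/q$, while $f(1)\ge m/(1+\eta)$.

Take $\beta$ small and let $c(R)=R-\beta f(R)$ on $[r_\beta,1]$. This cost is increasing and strictly convex. It is smooth, because $r_\beta>0$ when $q>1$. The lower bound on $\rho$ from Lemma~\ref{lem:recipe} tends to $4mq\ge d^2-1$ as $\eta\to0$.

Finally, $w=a(z)/b(z)$ for polynomials $a,b$ of degree at most $m$. The product of $wb(\zeta)-a(\zeta)$ over the $q$ complex roots of $\zeta^q=R$ is a nonzero real polynomial in $(R,w)$ that vanishes on the technology. Its degree is at most $q$ in $w$ and at most $m$ in $R$, so its total degree is at most $d$.
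\end{proof}

The last equation has size at most $(m+1)(q+1)$. So the constant $12$ in Theorem~\ref{thm:main} cannot be replaced by any constant below $4$.

\section{Approximation Guarantees with Private Types}\label{sec:types}

Now the agent has a private type $\theta$, drawn from a density on a Euclidean space. Type $\theta$ has a technology $\T_\theta$ satisfying A1, with associated quantities $W_\theta$, $V_\theta$ and $g_\theta$. We assume these are jointly measurable, which is automatic in the applications below. Put
\[
W=\E[W_\theta],\qquad\ALG=\sup_s\E[g_\theta(s)],\qquad\rho=W/\ALG,\qquad\kappa=\E[W_\theta^2]/W^2,
\]
and assume $0<\E[W_\theta^2]<\infty$. No menu of contracts, even a randomized one, earns more than $W$.

\begin{theorem}\label{thm:types}
Let $\theta$ have a log-concave density. Let $Q_1,\dots,Q_M$ be nonzero polynomials in $(\theta,s,v)$ of degree at most $d$, whose degrees in $s$ sum to at most $K$, where $d,K\ge1$. Suppose that for every type $\theta$ and every $s\in(0,1)$, some $Q_j$ vanishes at $(\theta,s,V_\theta(s))$. Then
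\[
\rho=O\big(Kd\log(2K\kappa)\big),
\]
with an absolute implied constant.
\end{theorem}

\begin{corollary}\label{cor:finite}
Let $\theta$ have a log-concave density. If there are $n$ actions whose expected rewards and costs are polynomials in $\theta$ of degree at most $d$, where $d\ge1$, then $\rho=O(nd\log(2n\kappa))$.
\end{corollary}
\begin{proof}
Use $Q_i=v-w_i(\theta)+sR_i(\theta)$ for $i=1,\dots,n$.
\end{proof}

A \emph{polynomial model} with $k\ge1$ tasks, $m$ constraints and degree $d\ge2$ is given by polynomials $\phi_1,\dots,\phi_m$ of degree at most $d$ in $(\theta,y,R,c)$, where $y\in\RR^k$ is the effort vector. For each type, the set $\{(y,R,c):\phi_1,\dots,\phi_m\ge0\}$ is required to be compact, and $\T_\theta$ is its projection to $(R,c)$.

\begin{corollary}\label{cor:tasks}
In a polynomial model with a log-concave type density, $\rho\le(md)^{O(k)}\log(2\kappa)$. Without private types, $\rho\le(md)^{O(k)}$.
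\end{corollary}
\begin{proof}
Lemma~\ref{lem:elimination} in Appendix~\ref{app:elimination} supplies one polynomial $Q$ of degree at most $(2md+2)^{k+2}$, whatever the dimension of $\theta$. Apply Theorem~\ref{thm:types}. Without private types, use a uniform dummy type, so that $\kappa=1$.
\end{proof}

Appendix~\ref{app:examples} shows that the factor $nd$ in Corollary~\ref{cor:finite} and a factor $d^k$ in Corollary~\ref{cor:tasks} are necessary. It also shows that Theorem~\ref{thm:types} needs both the term $\log\kappa$ and an assumption on the prior.

\paragraph{Proof of upper bound.}
We use the inequality of Carbery and Wright \cite[Theorem~8]{CW01}. It states that there is an absolute constant $C_0$ such that, for every nonzero real polynomial $q$ of degree at most $d$, every random vector $Z$ with a log-concave density, and every $\epsilon>0$,
\[
\Pr\Big[\,|q(Z)|^{1/d}\le\epsilon\,\E|q(Z)|^{1/d}\Big]\le C_0\epsilon.
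\]
Markov's inequality bounds the other tail. So for $\eta\le1/2$, the variable $\ln|q(Z)|$ lies in a fixed interval of length $O(d\log(1/\eta))$ with probability at least $1-\eta$.

\begin{proof}[Proof of Theorem~\ref{thm:types}]
Let $Y=\kappa W$, and draw $v$ uniformly from $[0,Y]$, independently of $\theta$. The pair $(\theta,v)$ has a log-concave density. Since $\min\{x,Y\}\ge x-x^2/(4Y)$,
\[
\Pr[0<v<W_\theta]=\frac{\E\min\{W_\theta,Y\}}{Y}\ge\frac{3}{4\kappa}.
\]

Write $Q_j=\sum_{i=0}^{K_j}s^{\gamma_{ji}}q_{ji}(\theta,v)$, with increasing integer exponents and nonzero coefficients $q_{ji}$. Then $\sum_jK_j\le K$, and the polynomials with $K_j\ge1$ have at most $2K$ coefficients in total. For each of these coefficients, fix an interval of length $T=O(d\log(2K\kappa))$ that contains $\ln|q_{ji}(\theta,v)|$ with probability at least $1-1/(8K\kappa)$.

Call $(\theta,v)$ \emph{good} if $0<v<W_\theta$, all these logarithms lie in their intervals, and no coefficient of any $Q_j$ vanishes. The last condition holds almost surely. So a pair is good with probability at least $1/(2\kappa)$.

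For each good pair, choose $s\in(0,1)$ with $V_\theta(s)=v$. Some $Q_j$ vanishes at $(\theta,s,v)$, and necessarily $K_j\ge1$. Put $\ell_i=\gamma_{ji}\ln s+\ln|q_{ji}(\theta,v)|$. By Lemma~\ref{lem:newton}(a), $|\Delta_\nu(\ell)|\le\ln3$ for some $\nu\le K_j$. Label the pair with $(j,\nu)$. There are at most $K$ labels.

Suppose two good pairs have the same label, and their shares satisfy $\ln s'-\ln s=2T+\tau$ with $\tau\ge0$. For $i<i'$,
\[
(\ell'_{i'}-\ell'_i)-(\ell_{i'}-\ell_i)\ge(i'-i)(2T+\tau)-2T\ge(i'-i)\tau.
\]
Lemma~\ref{lem:newton}(b) gives $\tau\le2\ln3$. Thus the shares of all good pairs lie in one set $\Lambda\subseteq(0,1]$, a union of at most $K$ intervals, with $\int_\Lambda ds/s\le K(2T+2\ln3)$.

Every good pair satisfies $v\in V_\theta(\Lambda)$. By \eqref{eq:envelope}, $|V_\theta(\Lambda)|\le\int_\Lambda g_\theta(s)\,ds/s$. Since $\Lambda$ does not depend on the type,
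\[
\frac W2=\frac{Y}{2\kappa}\le\E\,|V_\theta(\Lambda)|\le\int_\Lambda\E[g_\theta(s)]\,\frac{ds}{s}\le K(2T+2\ln3)\,\ALG.\qedhere
\]
\end{proof}

\section{Sharper Bounds for Convex Costs}\label{sec:convex}

We return to a single known type.

\subsection{Bounds in the Exponents}

\begin{theorem}\label{thm:muntz}
Let $\Gamma\subset[1,\infty)$ be finite and contain $1$, and let $\sigma=\sum_{\gamma\in\Gamma}1/\gamma$. Consider technologies $\{(R,c(R)):0\le R\le\bar R\}$, where $c(R)=\sum_{\gamma\in\Gamma}a_\gamma R^\gamma$ has real coefficients and is nonnegative and convex on $[0,\bar R]$. Every such technology has $\rho\le2\sigma$. Some such technology has $\rho\ge\sigma$ and $c'(0)=0$.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Let $R^*$ maximize the concave function $w(R)=R-c(R)$. For $R\in(0,R^*]$ we have $w'(R)\in[0,1]$, and $R$ is a best response to $s=w'(R)$. Define $h(u)=Rw'(R)$ at $R=R^*e^{-u}$. Then $0\le h\le\ALG$ on $[0,\infty)$ and $\int_0^\infty h=W$. Moreover, $h$ lies in the span $\mathcal H$ of the functions $e^{-\gamma u}$, $\gamma\in\Gamma$.

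We compute the norm of integration as a functional on $\mathcal H\subset L^2(0,\infty)$, by a standard argument. Let $B(z)=\prod_{\gamma\in\Gamma}\frac{\gamma-z}{\gamma+z}$, and expand in partial fractions:
\[
\frac{1-B(z)}{z}=\sum_{\gamma\in\Gamma}\frac{b_\gamma}{z+\gamma}.
\]
This is the Laplace transform of $\psi(u)=\sum_\gamma b_\gamma e^{-\gamma u}\in\mathcal H$. At $z=\gamma\in\Gamma$ it equals $1/\gamma$. By linearity, $\int\psi\varphi=\int\varphi$ for every $\varphi\in\mathcal H$. In particular $\int\psi^2=\int\psi=-B'(0)=2\sigma$. By the Cauchy--Schwarz inequality,
\[
W^2=\Big(\int\psi h\Big)^2\le2\sigma\int h^2\le2\sigma\cdot\ALG\cdot W.
\]

\emph{Lower bound.} If $\Gamma=\{1\}$, take $c=0$. Otherwise let $X_\gamma$, $\gamma\in\Gamma$, be independent exponential variables with rates $\gamma$, and let $Z=\sum_{\gamma\ne1}X_\gamma$. The function $h(u)=\Pr[X_1+Z>u]$ lies in $\mathcal H$, since the rates are distinct, and its integral is $\sigma$. Define $f$ on $[0,1]$ by $f(0)=0$ and
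\[
f'(R)=\frac{h(-\ln R)}{R}=\E\min\{1/R,e^Z\},
\]
where the second equality follows by conditioning on $Z$. Then $f$ is concave and is a linear combination of the powers $R^\gamma$. Also $f(1)=\sigma$ and $Rf'(R)\le1$.

All rates in $Z$ exceed $1$, so $\E e^Z<\infty$. Take $\beta=1/\E e^Z$ and $c(R)=R-\beta f(R)$. Then $c'(0)=0$. Since $Z$ is unbounded, $c'(R)>0$ for $R>0$, so $r_\beta=0$. Lemma~\ref{lem:recipe} gives $\rho\ge\sigma$.
\end{proof}

For an infinite sequence of distinct exponents $\gamma\ge1$, M\"untz's theorem says that the constants and the powers $R^\gamma$ span a dense subspace of $C[0,1]$ exactly when $\sum1/\gamma=\infty$ \cite{BE95}. So for such a sequence containing $1$, the convex costs built from it admit a uniform guarantee exactly when the powers are too sparse to approximate all continuous functions.

\subsection{Bounds Independent of the Number of Tasks}

\begin{proposition}
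Let effort range over a compact convex set $\mathcal Y\subset\RR^k$ containing $0$. Let $R$ and $c$ be polynomials of degree at most $d$, where $d\ge2$. Suppose that on $\mathcal Y$ both are nonnegative, $R$ is concave and $c$ is convex, and that $c(0)=0$ and $\nabla c(0)=0$. The worst-case ratio over such technologies is $\Theta(\log d)$, with constants independent of $k$.
\end{proposition}
\begin{proof}
The lower bound is Theorem~\ref{thm:muntz} with $\Gamma=\{1,\dots,d\}$.

For the upper bound, let $y^*$ maximize welfare, with expected reward $R^*$, and let $R^0$ be the expected reward of zero effort. Let $p(\tau)$ be the welfare of effort $\tau y^*$. This polynomial is concave on $[0,1]$, with $p(0)=R^0\ge0$, so it takes values in $[0,W]$ there. Markov's inequality for polynomials \cite{BE95}, applied to $p-W/2$, gives $p'(0)\le d^2W$. Since the reward is concave and $\nabla c(0)=0$, we have $R^*\le R^0+p'(0)\le(1+d^2)W$. By \eqref{eq:envelope},
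\[
W\le\int_0^1\min\{R^*,\ALG/s\}\,ds=\ALG\,\big(1+\ln(R^*/\ALG)\big).
\]
Thus $\rho\le1+\ln(1+d^2)+\ln\rho$. As $\ln\rho\le\rho/2$, we get $\rho\le2+2\ln(1+d^2)$.
\end{proof}

\section{Beyond Algebraic Technologies}\label{sec:tame}

An \emph{o-minimal structure} on the real field is a collection of subsets of the spaces $\RR^n$, called \emph{definable}. It contains all semialgebraic sets and is closed under Boolean operations, products and projections. Its only subsets of $\RR$ are finite unions of points and intervals. A function is definable if its graph is. A family of technologies $(\T_\xi)$, indexed by a real parameter vector $\xi$, is definable if $\{(\xi,R,c):(R,c)\in\T_\xi\}$ is.

We use two standard facts \cite{vdD98}. First, a set described from definable sets by a first-order formula is definable. In particular, $V_\xi(s)$ and $g_\xi(s)$ are definable functions of $(\xi,s)$. Second, for a definable family of functions on $(0,1)$ there is a number $J$ such that each member is monotone on each of at most $J$ open intervals, which cover $(0,1)$ up to finitely many points.

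Two examples are relevant. Miller \cite{Miller94} showed that all real powers $x\mapsto x^r$, together with all analytic functions restricted to compact cubes, generate an o-minimal structure in which every definable function of one variable grows at most polynomially. The exponential, and hence the logarithm on $(0,\infty)$, is not definable in it. Wilkie \cite{Wilkie99} showed that there is also an o-minimal structure containing the exponential, the logarithm and the normal distribution function.

\begin{definition}
For $\epsilon\in(0,1)$, an \emph{$\epsilon$-plateau} of a technology is a pair $(s_0,b)$ with $0<s_0\le\epsilon$ and $b>0$, such that $b\le g(s)\le(1+\epsilon)b$ for all $s\in[\epsilon s_0,s_0/\epsilon]$.
\end{definition}

A \emph{window} of $\T$ caps the reward and measures everything from a status quo action $(R_0,c_0)\in\T$. It is a technology of the form $\{(R-R_0,c-c_0):(R,c)\in\T,\ R_0\le R\le r,\ c\ge c_0\}$ with positive first-best welfare.

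\begin{theorem}\label{thm:tame}
Fix an o-minimal structure on the real field.
\begin{itemize}
\item[(a)] If $\rho$ is unbounded on a definable family, then for every $\epsilon\in(0,1)$ some member has an $\epsilon$-plateau. The converse holds if the family contains the windows of its members.
\item[(b)] The ratio $\rho$ is bounded on every definable family if and only if $\ln:(0,\infty)\to\RR$ is not definable.
\item[(c)] For every definable technology $\T$, the ratio of $\T_x=\{(xR,c):(R,c)\in\T\}$ is bounded over all $x>0$ for which $\T_x$ has positive first-best welfare.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of (a)]
Let $J$ bound the number of monotone pieces of $g$ over the family. Consider a member with no $\epsilon$-plateau. Put $h(u)=g(e^{-u})$, so that $W=\int_0^\infty h$, and let $L=2\ln(1/\epsilon)$.

Take a compact interval on which $h$ is monotone. Starting from the end where $h$ is larger, cut it into blocks of length $L$ and a shorter remainder. Across each full block, $h$ falls by a factor of at least $1+\epsilon$, since otherwise the block would be a plateau. So the integral of $h$ over the interval is at most $L\cdot\ALG\sum_{j\ge0}(1+\epsilon)^{-j}$. Exhausting each monotone piece by compact intervals gives
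\[
\rho\le2J(1+1/\epsilon)\ln(1/\epsilon).
\]
This proves the first claim.

Conversely, given an $\epsilon$-plateau with $\epsilon\le1/2$, put $s_1=\epsilon s_0$ and $s_2=s_0/\epsilon$. Take the window whose status quo is the action implemented by $s_2$ and whose cap is $R(s_1)$. Every action with $R\ge R_0$ has $c\ge c_0$, because the status quo is a best response. So the window retains the actions implemented by all $s\in[s_1,s_2]$. Its first-best welfare is at least
\[
V(s_1)+g(s_1)-V(s_2)-g(s_2)\ge b\,(2\ln(1/\epsilon)-\epsilon).
\]
In the window, a share $s\in[s_1,s_2]$ earns at most $g(s)$. A share $s<s_1$ earns at most $g(s_1)$, because of the cap. A share $s>s_2$ implements the status quo and earns zero. So the window has ratio at least $(2\ln(1/\epsilon)-\epsilon)/(1+\epsilon)$, which is unbounded as $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of (b)]
If the logarithm is definable, Example~\ref{ex:log} is a definable family with unbounded ratio.

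Now suppose $\rho$ is unbounded on some definable family. By (a), for every $\epsilon$ some member $\T_\xi$ has an $\epsilon$-plateau $(s_0,b)$. For any such plateau and any $y\in[\epsilon,1/\epsilon]$, equation~\eqref{eq:envelope} gives
\begin{equation}\label{eq:log}
\left|\frac{V_\xi(s_0)-V_\xi(s_0y)}{b}-\ln y\right|\le\epsilon\,|\ln y|.
\end{equation}
Consider the following first-order statement about a pair $(y,z)$ with $y>0$:
\begin{quote}
For every $\epsilon\in(0,\min\{y,1/y\})$ there are a parameter $\xi$ and an $\epsilon$-plateau $(s_0,b)$ of $\T_\xi$ such that $\big|(V_\xi(s_0)-V_\xi(s_0y))/b-z\big|\le\epsilon|z|$.
\end{quote}
By \eqref{eq:log}, it holds when $z=\ln y$. Whenever it holds, $|z-\ln y|\le\epsilon(|z|+|\ln y|)$ for all small $\epsilon$, so $z=\ln y$. The statement therefore defines the graph of the logarithm.
\end{proof}

\begin{proof}[Proof of (c)]
Let $\bar R$ be the largest expected reward in $\T$. For $y\ge0$, let $q(y)$ be the largest $R$ among the maximizers of $yR-c$ over $\T$. The function $q$ is nondecreasing and tends to $\bar R$. For $0<r<\bar R$, define the marginal cost $\mu(r)=\inf\{y\ge0:q(y)\ge r\}$. It is finite, nonnegative, nondecreasing and definable. Let $D(r)=\mu(2r)-\mu(r)\ge0$.

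Suppose the ratio is unbounded, and take $\epsilon<1/4$. By (a), some $\T_x$ has an $\epsilon$-plateau $(s_0,b)$. In $\T_x$ the principal's payoff is $g(s)=sx\,q(x-sx)$. With $\tau=s_0x$ and $r=b/\tau$, the plateau condition reads
\[
r/t\le q(x-\tau t)\le(1+\epsilon)r/t\qquad\text{for all }t\in[\epsilon,1/\epsilon].
\]
Taking $t=\epsilon$ gives $r\le\epsilon\bar R$. For $j\in\{1,2,4\}$, take $t=1/j$ and then $t$ just above $(1+\epsilon)/j$. This gives
\[
x-\tau(1+\epsilon)/j\le\mu(jr)\le x-\tau/j.
\]
Hence $D(r)\ge\tau(1-\epsilon)/2>\tau(1+2\epsilon)/4\ge D(2r)$.

Since $\epsilon$ can be arbitrarily small, the definable set $\{r\in(0,\bar R/4):D(r)>D(2r)\}$ accumulates at $0$. By o-minimality it contains an interval $(0,r_0]$. Then $D(r_0/2^j)\ge D(r_0)>0$ for all $j\ge0$. But $\sum_{j\ge0}D(r_0/2^j)\le\mu(2r_0)<\infty$, a contradiction.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

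The guarantee for $n$ actions is, up to a constant, a special case of a guarantee in the number of coefficients of an equation for the technology. In this form it applies to continuous effort, and related arguments cover log-concave private types and tame parametric families. We leave open the best constant in Theorem~\ref{thm:main}, which lies between $4$ and $12$, and whether the factor $\log n$ in Corollary~\ref{cor:finite} is needed. It would also be useful to have explicit bounds for multi-task models with irrational exponents, where Theorem~\ref{thm:tame} gives only finiteness.

\begin{thebibliography}{99}
\bibitem{ADLT23} T.~Alon, P.~D\"utting, Y.~Li and I.~Talgam-Cohen. Bayesian analysis of linear contracts. In \emph{EC}, 2023. arXiv:2211.06850.
\bibitem{AKNR18} M.~Avenda\~no, R.~Kogan, M.~Nisse and J.~M.~Rojas. Metric estimates and membership complexity for Archimedean amoebae and tropical hypersurfaces. \emph{Journal of Complexity}, 46, 2018.
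\bibitem{BBCS16} F.~Balmaceda, S.~Balseiro, J.~Correa and N.~Stier-Moses. Bounds on the welfare loss from moral hazard with limited liability. \emph{Games and Economic Behavior}, 95, 2016.
\bibitem{BPR06} S.~Basu, R.~Pollack and M.-F.~Roy. \emph{Algorithms in Real Algebraic Geometry}. Springer, second edition, 2006.
\bibitem{BZ94} L.~Blume and W.~Zame. The algebraic geometry of perfect and sequential equilibrium. \emph{Econometrica}, 62, 1994.
\bibitem{BGV15} J.~Bolte, S.~Gaubert and G.~Vigeral. Definable zero-sum stochastic games. \emph{Mathematics of Operations Research}, 40, 2015.
\bibitem{BE95} P.~Borwein and T.~Erd\'elyi. \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.
\bibitem{CW01} A.~Carbery and J.~Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\RR^n$. \emph{Mathematical Research Letters}, 8, 2001.
\bibitem{Carroll15} G.~Carroll. Robustness and linear contracts. \emph{American Economic Review}, 105, 2015.
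\bibitem{CMG21} M.~Castiglioni, A.~Marchesi and N.~Gatti. Bayesian agency: Linear versus tractable contracts. In \emph{EC}, 2021. arXiv:2106.00319.
\bibitem{vdD98} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\bibitem{DFT24} P.~D\"utting, M.~Feldman and I.~Talgam-Cohen. Algorithmic contract theory: A survey. \emph{Foundations and Trends in Theoretical Computer Science}, 2024.
\bibitem{DRT19} P.~D\"utting, T.~Roughgarden and I.~Talgam-Cohen. Simple versus optimal contracts. In \emph{EC}, 2019. arXiv:1808.03713.
\bibitem{DRT21} P.~D\"utting, T.~Roughgarden and I.~Talgam-Cohen. The complexity of contracts. \emph{SIAM Journal on Computing}, 50, 2021.
\bibitem{GSW21} G.~Guruganesh, J.~Schneider and J.~Wang. Contracts under moral hazard and adverse selection. In \emph{EC}, 2021. arXiv:2010.06742.
\bibitem{HM87} B.~Holmstr\"om and P.~Milgrom. Aggregation and linearity in the provision of intertemporal incentives. \emph{Econometrica}, 55, 1987.
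\bibitem{KLW26} M.~Klimm, P.~Lippke and P.~Warode. The complexity of continuous contract design over polymatroids. arXiv:2611.04934, 2026.
\bibitem{Loomis46} L.~H.~Loomis. A note on the Hilbert transform. \emph{Bulletin of the AMS}, 52, 1946.
\bibitem{Miller94} C.~Miller. Expansions of the real field with power functions. \emph{Annals of Pure and Applied Logic}, 68, 1994.
\bibitem{Wilkie99} A.~J.~Wilkie. A theorem of the complement and some new o-minimal structures. \emph{Selecta Mathematica}, 5, 1999.
\bibitem{Zuo26} S.~Zuo. Distributional robustness of linear contracts. arXiv:2604.24732, 2026.
\end{thebibliography}

\appendix

\section{Appendix on Polynomial Models}\label{app:elimination}

The following argument is an instance of the deformation method of real algebraic geometry \cite{BPR06}. We give it in full because we need a bound that does not involve the dimension of the type.

\begin{lemma}\label{lem:elimination}
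In a polynomial model, there is a nonzero polynomial $Q$ of degree at most $(2md+2)^{k+2}$ such that $Q(\theta,s,V_\theta(s))=0$ for every type $\theta$ and every $s\in[0,1]$.
\end{lemma}
\begin{proof}
Substitute $c=(1-s)R-v$, and append $y_{k+1}=R$ to the vector $y$. Each $\phi_j$ becomes a polynomial of degree at most $2d$ in $(\theta,s,y,v)$. For fixed $\theta$ and $s$, the value $V_\theta(s)$ is the maximum of $v$ over the nonempty compact set $S=\{(y,v):\phi_1,\dots,\phi_m\ge0\}$. Let $D=2md+2$ and
\[
\Phi=\prod_{j=1}^m(\phi_j+\epsilon),\qquad G=\Phi-\epsilon^{m+1}\Big(1+v^D+\sum_{i=1}^{k+1}y_i^D\Big).
\]

\emph{Step 1: critical points.} Fix $\theta$, $s$ and a closed ball $U$ that contains $S$ in its interior. Let $S_\epsilon$ be the set of points of $U$ at which $G\ge0$ and every $\phi_j\ge-\epsilon$. For small $\epsilon>0$ it contains $S$, because $\Phi\ge\epsilon^m$ on $S$. As $\epsilon\to0$, every limit of points of $S_\epsilon$ lies in $S$.

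Let $(y_\epsilon,v_\epsilon)$ maximize $v$ over $S_\epsilon$. Then $v_\epsilon\to V_\theta(s)$, and the maximizer is interior to $U$ for small $\epsilon$. Since $G\ge0$ forces $\Phi>0$, the constraints $\phi_j\ge-\epsilon$ are slack. So the point is a local maximizer of $v$ subject to $G\ge0$ alone. It follows that $G=0$ and $\nabla_yG=0$ there. Otherwise a small change in $y$ would give $G>0$, after which $v$ could be increased.

\emph{Step 2: elimination.} Now treat $\theta$ and $s$ as variables. ``Degree'' means total degree in $(\theta,s,y,v)$, and coefficients are Laurent polynomials in $\epsilon$. The equations $\nabla_yG=0$ read
\begin{equation}\label{eq:rewrite}
y_i^{D-1}=\frac{1}{D\epsilon^{m+1}}\,\frac{\partial\Phi}{\partial y_i},\qquad i=1,\dots,k+1.
\end{equation}
Each right side has smaller degree than its left side. Let $I=\{0,\dots,D-2\}^{k+1}$, and write $y^a=\prod_iy_i^{a_i}$ and $|a|=\sum_ia_i$ for $a\in I$. Repeated substitution of \eqref{eq:rewrite} turns $y^aG$ into an expression $\sum_{b\in I}M_{ab}y^b$, in which the $M_{ab}$ do not involve $y$.

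Each term $y^ay_i^D$ is rewritten at least once. So the only term of degree $D+|a|$ that survives is $-\epsilon^{m+1}v^Dy^a$, and
\[
M_{ab}=-\epsilon^{m+1}v^D\,\mathbf 1[a=b]+\big(\text{terms of degree less than }D+|a|-|b|\big).
\]
The shifts $|a|-|b|$ sum to zero along any permutation of $I$. Writing $P=(D-1)^{k+1}$ for the number of elements of $I$, we conclude that $\det M$ has degree $DP\le D^{k+2}$, with leading part $(-\epsilon^{m+1}v^D)^P$. In particular it is nonzero. Write it as a finite sum
\[
\det M=\epsilon^j\,(Q+\epsilon Q_1+\epsilon^2Q_2+\cdots),
\]
where $Q,Q_1,\dots$ are polynomials in $(\theta,s,v)$ and $Q\ne0$.

\emph{Step 3: the limit.} At the point from Step~1, the vector $(y_\epsilon^b)_{b\in I}$ lies in the kernel of $M$. It is nonzero, since its entry for $b=0$ is $1$. So $Q+\epsilon Q_1+\cdots$ vanishes at $(\theta,s,v_\epsilon)$. Letting $\epsilon\to0$ gives $Q(\theta,s,V_\theta(s))=0$.
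\end{proof}

\section{Appendix on Lower Bounds for Section~\ref{sec:types}}\label{app:examples}

The first three constructions include a null action with $R=c=0$. In each of them the expected reward determines the cost, whatever the type. So with deterministic rewards, a single contract that reimburses the cost earns $W$, and the bounds also hold against the optimal contract.

\paragraph{The factor $nd$.}
Let $\theta$ be uniform on $[1,2]$. For $i=1,\dots,n$, let action $i$ have welfare $i$ and expected reward $\theta^d\sum_{j=1}^i2^{dj}$. Then $W=n$ and $\kappa=1$. Put $x_j=s2^{dj}$. The agent takes the $j$th increment exactly when $x_j\theta^d\le1$, so
\[
\E[g_\theta(s)]=\sum_{j=1}^n\int_1^2x_j\theta^d\,\mathbf 1[x_j\theta^d\le1]\,d\theta\le\frac{2}{d+1}\sum_{j:\,x_j\le1}\min\{1,2^dx_j\}\le\frac{6}{d+1}.
\]
Thus $\rho\ge n(d+1)/6$ with $n+1$ actions.

\paragraph{The term $\log\kappa$.}
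Let $\theta$ be uniform on $[\eta,1]$, with one non-null action that has $R=\theta^{-2}$ and $w=\theta^{-1}$. Theorem~\ref{thm:types} applies with $Q_1=v$ and $Q_2=\theta^2v-\theta+s$, so $K=1$ and $d=3$. We have $W=\ln(1/\eta)/(1-\eta)$. Only types $\theta\ge s$ take the non-null action, so
\[
\E[g_\theta(s)]\le\frac{s}{1-\eta}\int_s^1\theta^{-2}\,d\theta\le\frac1{1-\eta}.
\]
Since $1\le W_\theta\le1/\eta$, we have $\kappa\le1/\eta$. Hence $\rho\ge\ln(1/\eta)\ge\ln\kappa$. Also $\E[W_\theta^2]=1/\eta$, so $\kappa\to\infty$ as $\eta\to0$.

\paragraph{The assumption on the prior.}
Let $\theta$ have density $1/(\theta\ln H)$ on $[1,H]$, which is not log-concave. Let the non-null action have $R=\theta$ and $w=1$. Then $W=\kappa=1$, and only types $\theta\le1/s$ take this action. So $\E[g_\theta(s)]\le1/\ln H$ and $\rho\ge\ln H$, although $n=2$ and $d=1$.

\paragraph{The factor $d^k$.}
Take a single type and the $k+5$ constraints
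\[
y_1\ge0,\qquad y_{j+1}\ge y_j^d\ \ (1\le j<k),\qquad y_k^d\le R\le1,\qquad0\le c\le1,\qquad c\ge R-\beta y_1.
\]
They define a compact convex set. The cheapest action with expected reward $R$ costs $\max\{0,R-\beta R^{1/d^k}\}$. For small $\beta$, Lemma~\ref{lem:recipe} with $f(R)=R^{1/d^k}$ and $B=d^{-k}$ gives $\rho\ge d^k$.

\end{document}
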